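\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{assump}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\hL}{\widehat{\mathcal L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\err}{\mathrm{err}}

\title{Offline Learning of Soft Robust MDPs:\\ Loss Design, Minimax Sample Complexity, and General Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

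\begin{document}
\maketitle

\begin{abstract}
Zhang, Hu and Li \cite{zhang} proposed robust fitted-Z iteration (RFZI) for offline learning of KL-soft robust Markov decision processes with a general function class $\cF$. Their sample complexity bound is $O(C^2H^4\beta^{-2}e^{2\beta H}\epsilon^{-2}\log|\cF|)$, where $C$ is the concentrability coefficient, $H$ the effective horizon and $\beta$ the risk parameter. We show that, for $\epsilon\lesssim\min\{H,1/\beta\}$, the minimax sample complexity of this problem is
\[
\frac{C H^2\sinh^2(\beta H/2)}{\beta^2\epsilon^2}\log\frac{|\cF|}{\delta},
\]
up to a factor $O(\log H)$. The upper bound saves a factor of order $CH^2e^{\beta H}$ and still uses one regression per iteration. We also determine the tolerable misspecification up to constants, and show that RFZI itself cannot avoid the factor $e^{2\beta H}$. Finally, we extend the guarantee to the penalties of all smooth shortfall risk measures, and rule it out for risk measures with a nonconvex level set.
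\end{abstract}

\section{Introduction}

A policy learned from logged data is often deployed under dynamics that differ from those behind the log. A soft robust Markov decision process (soft RMDP) models this by letting an adversary change the transitions at a price. Zhang, Hu and Li \cite{zhang} identified soft RMDPs with risk-sensitive MDPs, and used the identification to design RFZI for the KL penalty. Their Theorem 5 bounds its sample complexity under concentrability and Bellman completeness. They asked whether the exponential factor in that bound is intrinsic, whether single-policy coverage can suffice, and how to treat other penalties.

For general function classes, Panaganti et al.\ \cite{panaganti} later treated $\varphi$-divergence penalties. They use a second class $\mathcal G$ of dual variables, and their bound is a penalty-dependent multiple of $C^2H^6\epsilon^{-2}\log(|\cF||\mathcal G|)$. Sharper results are known for tabular problems, in terms of
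\[
H:=\frac1{1-\gamma},\qquad \Lambda:=\beta^{-1}\sinh(\beta H/2).
\]
Mortensen and Talebi \cite{mortensen} proved that a factor $e^{\beta H}$ is necessary with a generative model, and Bahrami et al.\ \cite{bahrami1} attained this exponent. For offline tabular data, Bahrami et al.\ \cite{bahrami2} proved a lower bound $\Omega(|\cS|C^\star H\Lambda^2/\epsilon^2)$, where $C^\star$ measures coverage of the optimal policy under the nominal model. The leading term of their upper bound is larger by $H/d^\star_{\min}$, where $d^\star_{\min}$ is the smallest state occupancy of that policy. These upper bounds estimate each transition law separately and do not apply to general function classes.

\medskip\noindent\textbf{Our Contributions:}
We replace the squared loss of RFZI by a shifted Poisson loss and play the greedy policies in reverse order. The resulting method needs $O(CH^2\Lambda^2\epsilon^{-2}\log(|\cF|/\delta))$ samples (Theorem~\ref{thm:upper}). Under further standard assumptions on $\cF$, the same rate holds for a stationary policy and under single-policy coverage (Theorem~\ref{thm:variants}).

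We then prove a lower bound that matches in all parameters at once, up to $O(\log H)$ (Theorem~\ref{thm:lower}). It has one more factor $H$ than the tabular lower bound. Proposition~\ref{prop:rfzi} shows that RFZI needs $e^{2\beta H}$ samples, so half of its exponent belongs to the problem and half to the squared loss. Theorem~\ref{thm:general} treats other penalties. Proofs, and the origins of the techniques we borrow, are in the appendix.

\section{Problem Settings and Preliminaries}

\paragraph{KL-soft RMDPs.}
Let $(\cS,\cA,P,r,\gamma,\rho)$ be a finite MDP with known rewards in $[0,1]$ and $\gamma\in(0,1)$. For $\beta>0$, the value of a possibly non-stationary policy is
\[
V^\pi(s)=\inf_{\{\widehat P_t\}}\E_{\pi,\widehat P}\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)+\gamma\beta^{-1}\KL(\widehat P_{t;s_t,a_t}\|P_{s_t,a_t})\big)\,\Big|\,s_0=s\Big]\in[0,H].
\]
Put $V^\star=\sup_\pi V^\pi$ and $\Gap(\pi)=\E_\rho[V^\star-V^\pi]$. For $V:\cS\to[0,H]$, define
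\[
m_V(s,a)=\E_{s'\sim P_{s,a}}e^{-\beta V(s')},\qquad
\cB V=r-\gamma\beta^{-1}\log m_V,\qquad
P^V_{s,a}(s')=\frac{P_{s,a}(s')e^{-\beta V(s')}}{m_V(s,a)}.
\]
We call $P^V$ a \emph{tilted kernel}. We use the following facts from \cite[Theorem 2]{zhang}. With $Q^\star=\cB V^\star$ we have $V^\star=\max_aQ^\star$, and the greedy policy $\pi^\star$ is optimal. A stationary policy satisfies $V^\pi(s)=\sum_a\pi(a|s)[\cB V^\pi](s,a)$, and $P^{V^\pi}$ attains the infimum from every state. By backward induction, prefixing a deterministic decision rule $\pi'$ to a policy of value $W$ gives the value $[\cB W](s,\pi'(s))$.

\paragraph{Offline data and Z-functions.}
The learner sees $N$ independent triples with $(s_i,a_i)\sim\mu$ and $s_i'\sim P_{s_i,a_i}$. It has a finite class $\cF$ of positive functions on $\cS\times\cA$. Each $Z\in\cF$ defines $Q_Z=r-\gamma\beta^{-1}\log Z$ and $V_Z=\max_aQ_Z$. Write $\ell=e^{-\beta H}$ and $\|f\|_{2,\mu}=(\E_\mu f^2)^{1/2}$.

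\begin{defi}[Admissible Distributions]
A distribution $\nu$ is admissible if it is the law of $(s_h,a_h)$ for some $h\ge0$, when $s_0\sim\rho$, actions follow a Markov policy, and transitions follow tilted kernels. The policy and the tilts may vary with time.
\end{defi}

\begin{assump}[Concentrability]\label{as:conc}
Every admissible $\nu$ satisfies $\nu\ll\mu$ and $\|\nu/\mu\|_{2,\mu}^2\le C$.
\end{assump}
\begin{assump}[Approximate Completeness]\label{as:comp}
$\max_{Z\in\cF}\min_{Z'\in\cF}\|Z'-m_{V_Z}\|_{2,\mu}\le\epsilon_c$.
\end{assump}
\begin{assump}[Positivity]\label{as:pos}
Every $Z\in\cF$ takes values in $[\ell,1]$.
\end{assump}

\begin{rmk}[Relation to Earlier Assumptions]
Assumptions \ref{as:comp} and \ref{as:pos} are those of \cite{zhang}. Since $\KL(P^V_{s,a}\|P_{s,a})\le\beta H$, Assumption~\ref{as:conc} is weaker than requiring $\nu/\mu\le C$ over the KL ball of radius $\beta H$, which is the radius used in \cite{panaganti}. The definition printed in \cite{zhang} has radius $\beta$, but the proof there applies it to tilted kernels. Appendix~\ref{app:radius} shows that their bound fails with the printed radius, so we compare with their theorem in the corrected form.
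\end{rmk}

\section{Minimax Offline Learning of the KL-soft RMDP}

\subsection{Poisson Fitted-Z Iteration (PFZI)}

RFZI starts from $Z_0=1$, regresses $e^{-\beta V_{Z_k}(s')}$ on $\cF$ by least squares, and returns the last greedy policy. Least squares controls absolute errors in $Z$. Values depend on $\log Z$, however, and $Z$ can be as small as $\ell$. We therefore use a loss that is more sensitive at small values:
\[
\tilde z:=\frac{z-\ell^2}{1-\ell^2},\qquad
\hL(Z,V):=\frac1N\sum_{i=1}^N\Big(\tilde Z(s_i,a_i)-\tilde Y_i\log\tilde Z(s_i,a_i)\Big),\qquad Y_i=e^{-\beta V(s_i')}.
\]
The shift by $\ell^2$ keeps the guarantee sharp as $\beta\to0$.

\begin{algorithm}[ht]
\caption{Poisson Fitted-Z Iteration (PFZI)}
\begin{algorithmic}[1]
\State Choose any $Z_0\in\cF$.
\For{$k=1,\dots,K$}
\State $Z_k\in\argmin_{Z\in\cF}\hL(Z,V_{Z_{k-1}})$.
\EndFor
\State Let $\pi_k(s)\in\argmax_aQ_{Z_k}(s,a)$ for $0\le k\le K$.
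\State \textbf{Output:} the policy $\widehat\pi$ that plays $\pi_{\max\{K-t,0\}}$ at time $t$.
\end{algorithmic}
\end{algorithm}

\subsection{Sample complexity}

Unless stated otherwise, $\iota=\log(2|\cF|^2/\delta)$. Define
\[
\cE:=22\Lambda\sqrt{\iota/N}+6\beta^{-1}e^{\beta H}\epsilon_c .
\]

\begin{theorem}[Sample complexity for PFZI]\label{thm:upper}
Under Assumptions \ref{as:conc}--\ref{as:pos}, with probability at least $1-\delta$,
\[
\Gap(\widehat\pi)\le2H\big(\gamma^K+\sqrt C\,\cE\big),\qquad
\Gap(\pi_K)\le2H^2\big(\gamma^K+\sqrt C\,\cE\big).
\]
In particular, let $\epsilon_0:=\beta e^{-\beta H}\epsilon/(H\sqrt C)$. If $\epsilon_c\le\epsilon_0/36$ and $K\ge H\log(6H/\epsilon)$, then $N\ge132^2\,CH^2\Lambda^2\iota/\epsilon^2$ samples give $\Gap(\widehat\pi)\le\epsilon$.
\end{theorem}

\begin{rmk}[Comparison and Discussions]
Theorem 5 of \cite{zhang} states the bound
\[
2H^2\gamma^K+O\Big(CH^2\beta^{-1}e^{\beta H}\big(\sqrt{\iota/N}+\epsilon_c\big)\Big).
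\]
Since $\Lambda^2\le e^{\beta H}/(4\beta^2)$, the policy $\widehat\pi$ saves a factor of order at least $CH^2e^{\beta H}$ in samples, and a factor $H\sqrt C$ in the misspecification term. The stationary policy $\pi_K$ already saves $Ce^{\beta H}$ in samples. The earlier sample complexity also diverges as $\beta\to0$, whereas $\Lambda\to H/2$.
\end{rmk}

Say that $Z\in\cF$ \emph{fits} $V$ if $\hL(Z,V)\le\min_{Z'\in\cF}\hL(Z',V)+2\iota/N$. For stationary $\pi$, let $V_Z^\pi(s)=\sum_a\pi(a|s)Q_Z(s,a)$. Let $d^{\pi,P^V}$ be the normalized discounted state-action occupancy, and put $C_\pi=\sup_V\|d^{\pi,P^V}/\mu\|_{2,\mu}^2$, which is infinite if absolute continuity fails.

\begin{theorem}[Stationary policies and single-policy coverage]\label{thm:variants}
Let Assumption~\ref{as:pos} hold. Each conclusion below holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Suppose that Assumptions \ref{as:conc} and \ref{as:comp} hold and $m_{V^\star}\in\cF$. Then some $Z$ fits $V_Z$, and the greedy policy of every such $Z$ has gap at most $2H\sqrt C\,\cE$.
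\item[(b)] Let $\Pi$ be a finite class of stationary policies and $\iota=\log(2|\cF|^2|\Pi|/\delta)$. Suppose that $m_{V^\pi}\in\cF$ and $\min_{Z'\in\cF}\|Z'-m_{V_Z^\pi}\|_{2,\mu}\le\epsilon_c$ for all $\pi\in\Pi$ and $Z\in\cF$. Let $\bar\pi\in\Pi$ maximize $\underline J(\pi):=\min\{\E_\rho V_Z^\pi:Z\text{ fits }V_Z^\pi\}$. Then
\[
\E_\rho[V^\pi-V^{\bar\pi}]\le H\sqrt{C_\pi}\,\cE\qquad\text{for every }\pi\in\Pi .
\]
\end{enumerate}
\end{theorem}

\subsection{Lower bounds}

A \emph{learner} may know $r,\rho,\mu$ and $\cF$, may randomize, and may return any policy.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
There is a universal $c_0>0$ such that the following holds. Let $\gamma\ge1/2$, $\beta>0$, $C\ge22$, $\delta\le1/8$, $\zeta\in(0,1]$ and $0<\epsilon\le\min\{H,1/\beta\}/320$, and let $d\ge1$ be an integer. In each case below, every learner has gap above $\epsilon$ with probability above $\delta$ on some instance satisfying Assumptions \ref{as:conc}--\ref{as:pos}.
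\begin{enumerate}
\item[(a)] $N\le c_0\,CH^2\Lambda^2\epsilon^{-2}(d+\log(1/\delta))$. The instance has $\epsilon_c\le10\zeta\epsilon_0$ and $\log|\cF|\le2d\log(34H/\zeta)$.
\item[(b)] $N$ is arbitrary. The instance has $\epsilon_c\le330\epsilon_0$ and $|\cF|\le(34H)^2$.
\end{enumerate}
The instances satisfy $\nu/\mu\le C$ over KL balls of every radius. Those in (a) also satisfy the hypotheses of Theorem~\ref{thm:variants}, with $\pi^\star\in\Pi$ and $|\Pi|=2^d$.
\end{theorem}

With $\zeta=1/360$, part (a) matches Theorem~\ref{thm:upper} up to a factor $O(\log H)$ on the term $\log|\cF|$. Part (b) shows that $\epsilon_0$ is the largest tolerable misspecification, up to a constant. The next result shows that the loss had to be changed.

\begin{prop}[Lower bound for RFZI]\label{prop:rfzi}
There is a universal $N_0$ such that, for all $\beta,\gamma$ and $N\ge\max\{N_0,e^{2\beta H}\}$, some four-state instance has the following properties. It has $C=8$, $\epsilon_c=\ell(1-e^{-\beta})/N$, $1\in\cF$ and $|\cF|\le(1+1/\epsilon_c)^5$. For every $K\ge1$, with probability at least $1/10$, the output of RFZI has gap at least
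\[
\frac{\gamma(e^{\beta H}-1)}{12\beta\sqrt N}.
\]
\end{prop}

\section{Soft RMDPs with Other Penalties}\label{sec:general}

Consider a law-invariant convex risk measure, and let $u(p)$ be minus the risk of a payoff with law $p$, normalized by $u(\delta_v)=v$. By \cite[Theorem 2]{zhang}, the soft RMDP with the conjugate penalty has the backup $\cB V=r+\gamma u_V$, where $u_V(s,a)$ is $u$ applied to the law of $V(s')$ under $P_{s,a}$.

We now use a finite class $\cU$ of functions $U:\cS\times\cA\to[0,H]$, with $V_U=\max_a(r+\gamma U)$. We call $\cU$ \emph{$\epsilon_\infty$-complete} if each $u_{V_U}$, $U\in\cU$, is within $\epsilon_\infty$ of $\cU$ in the supremum norm. In the KL case $U=-\beta^{-1}\log Z$.

A \emph{smooth shortfall} risk measure \cite{follmer} is given by a convex $C^1$ function $\psi$ with $\psi(0)=0$ and $\psi'>0$. Here $u(p)$ is the root of $\E_{v\sim p}\psi(u-v)=0$. Its tilted kernels are $P^V_{s,a}(s')\propto P_{s,a}(s')\psi'(u_V(s,a)-V(s'))$. Put
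\[
\Lambda_\psi^2:=\sup_p\frac{\E_p\psi(u(p)-v)^2}{(\E_p\psi'(u(p)-v))^2}<\infty,
\]
where $p$ ranges over finitely supported laws on $[0,H]$. The KL case is $\psi(x)=e^{\beta x}-1$. There $\Lambda_\psi=\Lambda$, because a variable in $[\ell,1]$ with mean $m$ has largest variance $(1-m)(m-\ell)$.

\begin{theorem}[Learning with a single function class]\label{thm:general}\leavevmode
\begin{enumerate}
\item[(a)] For a smooth shortfall, suppose that Assumption~\ref{as:conc} holds and that $\cU$ is $\epsilon_\infty$-complete, with $\epsilon_\infty$ known. Let $\iota=\log(2|\cU|^2/\delta)$. There is a $K$-step fitted iteration whose gap is, with probability at least $1-\delta$, at most
\[
2H\gamma^K+2H\sqrt C\big(8\Lambda_\psi\sqrt{\iota/N}+3\epsilon_\infty\big).
\]
\item[(b)] Suppose also that $\psi'\circ\psi^{-1}$ is convex, as it is for positive combinations of the functions $e^{\beta x}-1$. Then Theorem~\ref{thm:lower}(a) holds for all $\epsilon$ below a threshold depending on $\psi$ and $\gamma$, with $\Lambda_\psi$ in place of $\Lambda$ and a $(\zeta\epsilon/H)$-complete class.
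\item[(c)] For a general $u$, suppose that finitely supported laws on $[0,H]$ satisfy $u(p_1)=u(p_2)=y$ and $u(\lambda p_1+(1-\lambda)p_2)=y'\ne y$ for some $\lambda\in(0,1)$. Then there is a constant $C$ such that, for every $N$, every learner has gap at least $\gamma|y-y'|/4$ with probability at least $1/3$ on some instance. The instance has $|\cU|=2$, $\epsilon_\infty=0$, and $\nu/\mu\le C$ under all kernels absolutely continuous with respect to $P$.
\end{enumerate}
\end{theorem}

Under continuity conditions, the convex risk measures with convex level sets are exactly the shortfalls \cite{weber}. Thus, up to regularity, Theorem~\ref{thm:general} identifies the penalties for which one complete class gives a bound independent of $|\cS|$. For the others, such as conditional value at risk, some additional assumption is necessary. The dual class of \cite{panaganti} is one such assumption.

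\section{Conclusions and Discussions}

We have determined the offline sample complexity of KL-soft RMDPs under concentrability and completeness, up to one logarithm of the horizon, and extended the guarantee to shortfall penalties.

Some questions remain open. The lower bound does not cover $\epsilon\gg1/\beta$. Its data include unreachable states, and its classes do not contain the constant function that initializes RFZI. Data collected along trajectories may allow a better rate. The estimators in Theorems \ref{thm:variants} and \ref{thm:general} are not claimed to be computationally efficient.

\appendix

\section{More Related Works}

\paragraph{Choice of loss:}
Foster and Krishnamurthy \cite{fk} and Ayoub et al.\ \cite{ayoub} used logarithmic losses to obtain small-cost bounds. Lemma~\ref{lem:reg} adapts this Hellinger-type analysis to exponentiated values and to misspecification in $L_2$. An Itakura--Saito loss for exponential utility was proposed in \cite{is}. The quantity $\Lambda$ appears in the tabular bounds of \cite{bahrami1,bahrami2}. Theorem~\ref{thm:general}(a) uses the tests between convex sets of Le Cam and Birg\'e, in the form of \cite{gjn}, with a selection rule in the style of \cite{bbs}.

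\paragraph{Error propagation and coverage:}
Saving a horizon factor through non-stationary policies is due to Scherrer and Lesner \cite{scherrer}. The two rules in Theorem~\ref{thm:variants} follow \cite{antos,xj} and \cite{xie}, respectively. Even without robustness, completeness for the optimality operator is insufficient under single-policy coverage \cite{liu}. Coverage of one policy under perturbed kernels was used for tabular and linear models in \cite{shi,tang}.

\paragraph{Lower bounds:}
For risk-neutral learning with fixed $C$ and $|\cF|$, the paper \cite{horizon} shows that the horizon dependence of \cite{xj} is optimal, because variances cannot be learned without repeated visits. The horizon exponent in the limit $\beta\to0$ of Theorem~\ref{thm:lower} is therefore known. What is new is the joint dependence on $\beta$ and the other parameters. Hiding the reachable states among unreachable ones is an idea of Foster et al.\ \cite{foster}. The testing inequalities we use are in \cite{tsybakov}.

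\section{Proof of Theorems \ref{thm:upper} and \ref{thm:variants}}

\subsection{Proof Sketches}

\paragraph{Step 1: Bound the error of one regression.}
\begin{lemma}\label{lem:reg}
Let Assumption~\ref{as:pos} hold. Let $\cV$ be a fixed finite set of functions $V:\cS\to[0,H]$, each with $\min_{Z\in\cF}\|Z-m_V\|_{2,\mu}\le\epsilon_c$, and let $\iota\ge\log(2|\cF||\cV|/\delta)$. With probability at least $1-\delta$, for all $V\in\cV$:
\begin{enumerate}
\item[(i)] every $Z$ that fits $V$ satisfies $\|Q_Z-\cB V\|_{2,\mu}\le\cE$;
\item[(ii)] if $m_V\in\cF$, then $m_V$ fits $V$.
\end{enumerate}
\end{lemma}

\paragraph{Step 2: Propagate the errors.}
The next lemma holds for every smooth shortfall, including the KL case.
\begin{lemma}\label{lem:prop}
Let $Q_0,\dots,Q_K$ take values in $[0,H]$, with maxima $V_k$ and greedy rules $\pi_k$, and form $\widehat\pi$ as in PFZI. Suppose that $e_k=Q_k-\cB V_{k-1}$ satisfies $\E_\nu|e_k|\le\eta$ for all $k\ge1$ and all admissible $\nu$. Then $\Gap(\widehat\pi)\le2H(\gamma^K+\eta)$ and $\Gap(\pi_K)\le2H^2(\gamma^K+\eta)$.
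\end{lemma}

\subsection{Proof of Lemmas in Proof Sketches}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
For $z\in[\ell,1]$ we have $z/2\le\tilde z\le z$. Fix $Z$, $V$ and one sample. Write $f=\tilde Z(s,a)$, $g=\tilde m_V(s,a)$ and $y=\tilde Y$. Then $y\in[0,1]$ has conditional mean $g$, and the excess loss is $X=f-g-y\log(f/g)$.

Convexity gives $\E[t^y|s,a]\le1+g(t-1)\le e^{g(t-1)}$ for $t>0$. Taking $t=\sqrt{f/g}$ and $t=g/f$ yields
\begin{align*}
\E[e^{-X/2}|s,a]&\le e^{-(\sqrt f-\sqrt g)^2/2}\le1-\tfrac13(\sqrt f-\sqrt g)^2,\\
\E[e^{X}|s,a]&\le e^{f-g}\Big(1-(f-g)+\frac{(f-g)^2}{f}\Big)\le1+\frac{2e\,(Z-m_V)^2}{\ell(1-\ell^2)^2}.
\end{align*}
The last step uses $e^x(1-x)\le1$ and $f\ge\ell/2$.

Let $h^2(Z)=\E_\mu(\sqrt f-\sqrt g)^2$ and $\widehat X(Z)=\hL(Z,V)-\hL(m_V,V)$, and let $\bar Z\in\cF$ be closest to $m_V$. Average the two inequalities over $\mu$ and multiply over the samples. By Markov's inequality and a union bound, with probability at least $1-\delta$, for all $Z$ and $V$,
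\[
\widehat X(Z)\ge\frac23h^2(Z)-\frac{2\iota}N,\qquad
\widehat X(\bar Z)\le\frac{2e\,\epsilon_c^2}{\ell(1-\ell^2)^2}+\frac\iota N .
\]
The first inequality proves (ii). If $Z$ fits $V$, then $\widehat X(Z)\le\widehat X(\bar Z)+2\iota/N$, and so
\[
h^2(Z)\le\frac{3e\,\epsilon_c^2}{\ell(1-\ell^2)^2}+\frac{15\iota}{2N}.
\]
The logarithmic mean is at least the geometric mean. Together with $f\le Z$ and $g\le m_V$, this gives
\[
|\log Z-\log m_V|\le\frac{(1-\ell^2)|f-g|}{\sqrt{Zm_V}}\le\frac{2(1-\ell^2)}{\sqrt\ell}\,|\sqrt f-\sqrt g| .
\]
Since $2(1-\ell^2)/\sqrt\ell\le8\beta\Lambda$, we obtain
\[
\|\log Z-\log m_V\|_{2,\mu}^2\le12e\,\epsilon_c^2/\ell^2+480\beta^2\Lambda^2\iota/N\le\beta^2\cE^2 .
\]
Multiplying by $\gamma^2\beta^{-2}$ proves (i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prop}]
By convexity,
\[
\psi(u_V-V)\ge\psi(u_W-W)+\psi'(u_W-W)\big(u_V-u_W-(V-W)\big).
\]
Both $\psi$ terms have mean zero under $P_{s,a}$. Hence
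\begin{equation}\label{eq:concave}
\cB V-\cB W\le\gamma P^W(V-W).
\end{equation}
Let $W_k$ be the value of $(\pi_k,\dots,\pi_1,\pi_0,\pi_0,\dots)$, so that $W_k(s)=[\cB W_{k-1}](s,\pi_k(s))$. By \eqref{eq:concave},
\begin{align*}
(V^\star-V_k)(s)&\le\big[|e_k|+\gamma P^{V_{k-1}}(V^\star-V_{k-1})\big](s,\pi^\star(s)),\\
(V_k-W_k)(s)&\le\big[|e_k|+\gamma P^{W_{k-1}}(V_{k-1}-W_{k-1})\big](s,\pi_k(s)).
\end{align*}
Unroll each inequality from $k=K$ and $s\sim\rho$. Only admissible distributions occur, so each left side has mean at most $H(\gamma^K+\eta)$. Their sum has mean $\Gap(\widehat\pi)$.

For $\pi_K$, inequality \eqref{eq:concave} gives
\[
Q^\star-Q_k\le|e_k|+\gamma P^{V_{k-1}}\max_a(Q^\star-Q_{k-1}),\qquad
Q_k-Q^\star\le|e_k|+\gamma P^{V^\star}\max_a(Q_{k-1}-Q^\star).
\]
Admissibility is preserved by one more step. Induction therefore gives $|\E_\nu(Q^\star-Q_K)|\le H(\gamma^K+\eta)$ for all admissible $\nu$. With $W=V^{\pi_K}$,
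\[
(V^\star-W)(s)\le(Q^\star-Q_K)(s,\pi^\star(s))+\big[Q_K-Q^\star+\gamma P^W(V^\star-W)\big](s,\pi_K(s)).
\]
Unrolling this inequality proves the second bound.
\end{proof}

\subsection{Proof of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:reg} to $\cV=\{V_Z:Z\in\cF\}$. Each $Z_k$ fits $V_{Z_{k-1}}$, so Cauchy--Schwarz gives $\E_\nu|e_k|\le\sqrt C\,\cE$ for admissible $\nu$. Lemma~\ref{lem:prop} gives both bounds. Under the stated choices, each of the three terms in the bound for $\widehat\pi$ is at most $\epsilon/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variants}]
(a) The function $Z=m_{V^\star}$ has $V_Z=V^\star$, so it fits $V_Z$ by Lemma~\ref{lem:reg}(ii). For any $Z$ that fits $V_Z$, apply Lemma~\ref{lem:prop} with $Q_k=Q_Z$ for all $k$, and let $K\to\infty$.

(b) Apply Lemma~\ref{lem:reg} to $\cV=\{V_Z^\pi\}$. For each $\pi$, the function $Z=m_{V^\pi}$ has $V_Z^\pi=V^\pi$ and fits it. Thus $\E_\rho V^{\bar\pi}\ge\underline J(\bar\pi)\ge\underline J(\pi)$. Let $Z$ attain $\underline J(\pi)$ and put $W=V_Z^\pi$. By \eqref{eq:concave},
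\[
V^\pi-W\le\E_{a\sim\pi}\big[|Q_Z-\cB W|+\gamma P^W(V^\pi-W)\big].
\]
Hence $\E_\rho V^\pi-\underline J(\pi)\le H\,\E_{d^{\pi,P^W}}|Q_Z-\cB W|\le H\sqrt{C_\pi}\,\cE$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We use the notation of Section~\ref{sec:general}. In the hard instances, a reachable state gains or loses $\Delta$ at every step. Unreachable copies make the opposite move just as often, so the sign can be learned only by distinguishing two nearby laws $R_{\pm1}$.

\begin{lemma}\label{lem:red}
Fix a smooth shortfall, let $\gamma,C,\delta,\zeta,d$ be as in Theorem~\ref{thm:lower}, and put $\Delta=16\epsilon/H$. Suppose that a finite set $\cW\subset[H\Delta,H-H\Delta]$, a point $v_\circ\in\cW$ and laws $R_{\pm1}$ on $\cW$ satisfy
\begin{equation}\label{eq:gadget}
u\big(\tfrac12\delta_{v_\circ-b\Delta}+\tfrac12R_b\big)=v_\circ+b\Delta,\qquad \KL(R_b\|R_{-b})\le\kappa\qquad(b=\pm1).
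\end{equation}
If $N\kappa\le C(d+\log(1/\delta))/1600$, then every learner has gap above $\epsilon$ with probability above $\delta$ on some instance. The instance has concentrability $C$ and a $(\zeta\epsilon/H)$-complete class of size at most $(34H/\zeta)^{2d}$.
\end{lemma}

\begin{proof}
\emph{Step 1: The MDPs.}
Let $n$ be a large integer. The unknown parameters are $\theta\in\{\pm1\}^d$ and $\xi\in[3]^{[d]\times[n]}$. There are two actions and three kinds of states:
\begin{itemize}
\item initial states $o_{j,x}$, $(j,x)\in[d]\times[n]$, with reward $0$, on which $\rho$ is uniform;
\item an absorbing safe state with reward $v_\circ/H$;
\item states $(j,x,i,v,b)\in[d]\times[n]\times[3]\times\cW\times\{-1,0,1\}$, with reward $v/H+b\Delta\in[0,1]$.
\end{itemize}
From $o_{j,x}$, the safe action leads to the safe state and the risky action leads to $(j,x,\xi_{j,x},v_\circ,0)$. Actions have no effect elsewhere.

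Call $(j,x,i,v,b)$ a \emph{decoy} if $v=v_\circ$ and $i\ne\xi_{j,x}$. A non-decoy moves to $(j,x,i,v,\theta_j)$. A decoy moves with probability $1/2$ to $(j,x,i,v_\circ,-\theta_j)$, and otherwise to $(j,x,i,v',0)$ with $v'\sim R_{\theta_j}$.

Decoys are unreachable from $\rho$, so the reachable dynamics are deterministic. The value of the risky action minus that of the safe action is $\gamma^2\theta_jH\Delta$. A wrong first action therefore costs at least $4\epsilon$. If $\err_\theta$ is the probability that the returned policy takes a wrong first action, its gap is at least $4\epsilon\,\err_\theta$.

\emph{Step 2: Coverage.}
Let $\mu$ give mass $1/(Cdn)$ to each of the $20dn$ pairs whose state is initial or has $v=v_\circ$. Split the remaining mass, which is at least $2/C$, equally between the two pairs at the safe state. A kernel absolutely continuous with respect to $P$ agrees with $P$ on reachable states. Every reachable state other than the safe one has probability at most $1/(dn)$ at any time. Hence $\nu/\mu\le C$.

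\emph{Step 3: The class.}
For $c,c'\in[-H\Delta,H\Delta]^d$, define $U\in[0,H]$ by
\[
U((j,x,i,v,b),\cdot)=v+c_j,\qquad U(o_{j,x},\text{risky})=v_\circ+c_j',
\]
and $U=v_\circ$ elsewhere. Then $V_U(j,x,i,v,b)=v+b\Delta+\gamma c_j$. By \eqref{eq:gadget} and translation invariance, $u_{V_U}$ has the same form at every pair, with parameters $(\gamma c+\Delta\theta,\gamma c)$. These stay in the cube.

Let $\cU$ restrict each coordinate to a grid of mesh at most $\zeta\epsilon/H$ that contains $\pm H\Delta$ and $\pm\gamma H\Delta$. At most $32H/\zeta+4\le34H/\zeta$ points are needed. This class is $(\zeta\epsilon/H)$-complete and contains the fixed point $u_{V^\star}$. None of $r,\rho,\mu,\cU$ depends on $(\theta,\xi)$.

\emph{Step 4: Information in the data.}
Draw $\xi$ uniformly, and let $q_\theta$ be the law of one sample averaged over $\xi$. If no label $(j,x)$ occurs in two samples, the samples use independent coordinates of $\xi$. The averaged law of the dataset is therefore within total variation $N^2/n$ of $q_\theta^{\otimes N}$.

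Under $q_\theta$, transitions from initial and safe states do not depend on $\theta$. From a state with $v=v_\circ$, the next $(v,b)$ has law
\[
\tfrac13\delta_{(v_\circ,1)}+\tfrac13\delta_{(v_\circ,-1)}+\tfrac13R_{\theta_j}\otimes\delta_0 .
\]
For each $j$ these states have $\mu$-mass $18/(Cd)$. If $\theta$ and $\theta'$ differ in $k$ coordinates, it follows that
\[
\KL(q_\theta^{\otimes N}\|q_{\theta'}^{\otimes N})\le6kN\kappa/(Cd).
\]

\emph{Step 5: Testing.}
We first work under $q_\theta^{\otimes N}$. Suppose $d\ge\log(1/\delta)$. Neighboring $\theta$ have divergence at most $1/128$, and hence total variation at most $1/16$. Assouad's lemma gives a $\theta$ with $\E\,\err_\theta\ge7/16$. For this $\theta$, $\Pr(\err_\theta>1/4)\ge1/4$.

Suppose instead $d<\log(1/\delta)$. The parameters $\theta=\pm\mathbf1$ have divergence at most $\frac14\log(1/\delta)$, and $\err_{\mathbf1}+\err_{-\mathbf1}=1$. By the Bretagnolle--Huber inequality, one of them has $\Pr(\err_\theta\ge1/2)\ge\delta^{1/4}/4$.

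In both cases $\Pr(\err_\theta>1/4)\ge\delta^{1/4}/4>\delta$. Choose $n$ with $N^2/n<\delta^{1/4}/4-\delta$. The probability then exceeds $\delta$ under the averaged law, and hence for some fixed $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Put $w=\min\{H,1/\beta\}/4$, so that $H\Delta\le w$ and $\Delta\le w/10$. Take $v_\circ=H-2w$ and $\cW=\{w,v_\circ,H-w\}$. Let $R_b$ have mass $p_b$ at $w$ and $1-p_b$ at $H-w$. The equation in \eqref{eq:gadget} reads
\[
\E_{R_b}e^{\beta(v_\circ-v)}=1+\tau_b,\qquad \tau_b:=2e^{-b\beta\Delta}-e^{b\beta\Delta}-1,\qquad|\tau_b|\le4\beta\Delta .
\]
Its solution is
\[
p_b=\bar p\Big(1+\frac{\tau_b}{1-e^{-\beta w}}\Big),\qquad
\bar p=\frac{e^{\beta w}-1}{e^{\beta(H-2w)}-1}\le\frac{w}{H-2w}\le\frac12 .
\]
Since $1-e^{-\beta w}\ge\frac45\beta w$, we have $|p_b/\bar p-1|\le5\Delta/w\le1/2$. Thus $p_b\in[\bar p/2,3/4]$, and
\[
\KL(R_b\|R_{-b})\le\frac{(p_1-p_{-1})^2}{p_{-b}(1-p_{-b})}\le\frac{800\,\bar p\,\Delta^2}{w^2}.
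\]
If $\beta H\le1$, then $w=H/4$ and $\Lambda\le0.53H$. If $\beta H>1$, then $\beta w=1/4$, $\bar p\le1.2e^{-\beta H}$ and $\Lambda^2\le e^{\beta H}/(4\beta^2)$. In both cases $\bar p/w^2\le5/\Lambda^2$. So Lemma~\ref{lem:red} applies with $\kappa=4000\Delta^2/\Lambda^2$, which gives the stated range of $N$.

Take $\cF=\{e^{-\beta U}:U\in\cU\}$. On the support of $\mu$, all functions $U$ and their backups are at least $H-3w$. In that range $U\mapsto e^{-\beta U}$ is $e^{3/4}\beta\ell$-Lipschitz. The completeness error vanishes at the safe state, so
\begin{equation}\label{eq:convert}
\epsilon_c\le\sqrt{20/C}\;e^{3/4}\beta\ell\,\zeta\epsilon/H\le10\zeta\epsilon_0 .
\end{equation}
Initial states are never successors, so $m_{V_Z^\pi}=m_{V_Z}$ and $m_{V^\pi}=m_{V^\star}\in\cF$ for every $\pi$. The hypotheses of Theorem~\ref{thm:variants} therefore hold when $\Pi$ contains one optimal policy for each $\theta$.

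(b) Use the same construction with $d=\zeta=1$ and $R_{\pm1}=\delta_{v_\circ}$. Now $q_\theta$ does not depend on $\theta$, so Step 5 applies for every $N$. Backups change only at decoys, and by at most $2\Delta$. The class is thus $(33\epsilon/H)$-complete, and the computation in \eqref{eq:convert} gives $\epsilon_c\le330\epsilon_0$.
\end{proof}

\section{Proof of Proposition \ref{prop:rfzi}}

\begin{proof}
Take states $o,o',\top,\bot$ and actions $0,1$, and put $q=N^{-1/2}$. The states $\top$ and $\bot$ are absorbing. The reward is $1$ at $\top$ and $0$ elsewhere. Set
\[
P(\bot|o,a)=(10+a)q,\qquad P(\bot|o',a)=\tfrac12+aq,
\]
and send the remaining mass to $\top$. Let $\rho=\delta_o$ and let $\mu$ be uniform.

Consider all $Z\in[\ell,1]$ with $Z(\bot,\cdot)=1$, $Z(\top,0)=Z(\top,1)$ and
\begin{equation}\label{eq:plane}
Z(o,1)-Z(o,0)=Z(o',1)-Z(o',0).
\end{equation}
This set is closed under $Z\mapsto m_{V_Z}$. Choose maximal $\epsilon_c$-separated sets in the supremum norm, one for the coordinate at $\top$ and one for the four coordinates at $o,o'$, each containing the all-ones point. Their product $\cF$ has the stated size and completeness error.

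In any iteration, the regression target is $1$ at $\bot$ and some $t\in[\ell,e^{-\beta}]$ at $\top$. Write $Z=t+(1-t)f$ on the four coordinates. Up to scaling and a constant, the squared loss there is $\sum_{s,a}n_{s,a}(f_{s,a}-\hat p_{s,a})^2$, where $n_{s,a}$ counts samples and $\hat p_{s,a}$ is the frequency of $\bot$. Put $\hat D_s=\hat p_{s,1}-\hat p_{s,0}$ and $w_s=n_{s,0}n_{s,1}/(n_{s,0}+n_{s,1})$. The minimizer $f^\circ$ over the hyperplane \eqref{eq:plane} has common difference
\[
D^\circ=\frac{w_o\hat D_o+w_{o'}\hat D_{o'}}{w_o+w_{o'}},\qquad\text{and}\qquad|f^\circ_{s,a}-\hat p_{s,a}|\le|D^\circ-\hat D_s| .
\]
The laws of these statistics depend only on $N$. As $N\to\infty$, we have $w_s/N\to1/16$, $\hat p_{o,a}/q\to10+a$ and $\hat p_{o',a}\to1/2$ in probability, while $\hat D_{o'}/q\Rightarrow\mathcal N(1,4)$. Hence $D^\circ/q\Rightarrow\mathcal N(1,1)$, which gives $[-4,-1/4]$ mass above $0.105$. For a universal $N_0>144$ and $N\ge N_0$, with probability at least $1/10$,
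\[
D^\circ\le-q/4,\qquad f^\circ\in[0,1]^4,\qquad w_o+w_{o'}\ge N/9 .
\]
On this event, every $f$ in the hyperplane with nonnegative difference has excess loss at least $(w_o+w_{o'})(D^\circ)^2\ge1/144$. The point of $\cF$ nearest to $f^\circ$ has excess loss at most $N\epsilon_c^2/(1-t)^2\le1/N$. So RFZI has $Z_K(o,1)<Z_K(o,0)$ and plays action $1$. With $x=q(e^{\beta H}-1)\le1$, its gap is
\[
\frac\gamma\beta\log\frac{1+11x}{1+10x}\ge\frac{\gamma x}{12\beta}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:general}}

\begin{lemma}\label{lem:test}
Let $\cW\subset[0,H]$ be finite and contain $0$ and $H$, and let $0\le y<y'\le H$. There is $\phi:\cW\to\mathbb R$ such that, for all laws $p,q$ on $\cW$ with $u(p)\le y$ and $u(q)\ge y'$,
\[
\max\{\E_pe^{\phi},\E_qe^{-\phi}\}\le1-\frac{(y'-y)^2}{32\Lambda_\psi^2}.
\]
\end{lemma}

\begin{proof}
The measure $p_t=((1-t)\sqrt p+t\sqrt q)^2$ has mass at least $1/2$ for $t\in[0,1]$. Let $u_t$ solve $\sum_vp_t(v)\psi(u_t-v)=0$. Implicit differentiation and Cauchy--Schwarz give
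\[
|\dot u_t|\le2\|\sqrt p-\sqrt q\|_2\,\frac{(\sum_v p_t(v)\psi(u_t-v)^2)^{1/2}}{\sum_v p_t(v)\psi'(u_t-v)}\le2\sqrt2\,\Lambda_\psi\|\sqrt p-\sqrt q\|_2 .
\]
Hence $\sum_v\sqrt{p(v)q(v)}\le1-(y'-y)^2/(16\Lambda_\psi^2)$.

The condition $u(p)\le y$ is the linear constraint $\E_p\psi(y-v)\ge0$, and similarly for $q$. Both sets of laws are therefore convex and compact, and they are nonempty. By the minimax theorem,
\[
\inf_\phi\max_{p,q}\big(\E_pe^\phi+\E_qe^{-\phi}\big)=2\max_{p,q}\sum_v\sqrt{p(v)q(v)} .
\]
Take a nearly optimal $\phi$, and add a constant that equalizes $\max_p\E_pe^\phi$ and $\max_q\E_qe^{-\phi}$. This preserves their product and does not increase their sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(a) Fix $U\in\cU$, put $V=V_U$ and $\cW=V(\cS)\cup\{0,H\}$, and let $\bar U\in\cU$ be within $\epsilon_\infty$ of $u_V$. For $y'-y>2\epsilon_\infty$, let $\phi_{y',y}=-\phi_{y,y'}$ be given by Lemma~\ref{lem:test} at the levels $y+\epsilon_\infty$ and $y'-\epsilon_\infty$. Set $\phi_{y',y}=0$ if $|y'-y|\le2\epsilon_\infty$. For $f,g\in\cU$, define
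\[
T(f,g)=\sum_{i=1}^N\phi_{f(s_i,a_i),g(s_i,a_i)}(V(s_i')),\qquad D(f)=\big\|(|f-\bar U|-2\epsilon_\infty)_+\big\|_{2,\mu}.
\]
The iteration maps $U$ to $U^+\in\argmin_g\max_fT(f,g)$.

Lemma~\ref{lem:test} gives $\E e^{T(f,\bar U)}\le\exp(-ND(f)^2/(32\Lambda_\psi^2))$. So with probability at least $1-\delta$, for all $f$ and $U$, we have $T(f,\bar U)\le\iota-ND(f)^2/(32\Lambda_\psi^2)$. Since $T$ is antisymmetric,
\[
\frac{ND(U^+)^2}{32\Lambda_\psi^2}-\iota\le T(\bar U,U^+)\le\max_fT(f,\bar U)\le\iota .
\]
Thus $\|U^+-u_V\|_{2,\mu}\le8\Lambda_\psi\sqrt{\iota/N}+3\epsilon_\infty$. Cauchy--Schwarz and Lemma~\ref{lem:prop}, applied to $Q_k=r+\gamma U_k$, finish the proof.

(b) By continuity, some finitely supported law $p$ on $(0,H)$ has $A/B^2\ge\Lambda_\psi^2/2$, where
\[
v_\circ=u(p),\qquad A=\E_p\psi(v_\circ-v)^2,\qquad B=\E_p\psi'(v_\circ-v).
\]
Jensen's inequality for $\psi'\circ\psi^{-1}$ gives $B\ge\psi'(0)$. Put $R_b(v)=p(v)(1+t_b\psi(v_\circ-v))$, which has total mass one. The equation in \eqref{eq:gadget} is linear in $t_b$. As $\Delta\to0$, its solution is
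\[
t_b=-\frac{\psi(2b\Delta)+\E_p\psi(v_\circ+b\Delta-v)}{\E_p[\psi(v_\circ-v)\psi(v_\circ+b\Delta-v)]}=-(1+o(1))\,b\Delta\,\frac{2\psi'(0)+B}{A}.
\]
For small $\Delta$ the $R_b$ are probability laws, and $\cW=\mathrm{supp}(p)\cup\{v_\circ\}$ lies in $[H\Delta,H-H\Delta]$. Bounding KL by the $\chi^2$-divergence gives
\[
\KL(R_b\|R_{-b})\le(1+o(1))(t_1-t_{-1})^2A\le80\Delta^2/\Lambda_\psi^2 .
\]
Now apply Lemma~\ref{lem:red}.

(c) Take one absorbing state of value $v$ for each $v\in\mathrm{supp}(p_1)\cup\mathrm{supp}(p_2)\cup\{(y+y')/2\}$, and let $M$ be their number. Add $n\ge3N^2$ equally likely initial states with reward $0$. The safe action leads to the value $(y+y')/2$.

In the first model, each initial state is independently assigned $p_1$ with probability $\lambda$ and $p_2$ otherwise, and the risky action draws from the assigned law. In the second model, the risky action always draws from $\lambda p_1+(1-\lambda)p_2$.

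The function $u_{V^\star}$ does not depend on the assignment. Its two versions agree on absorbing states, so they form a $0$-complete class. Let $\mu$ be half uniform on initial pairs and half uniform on absorbing pairs. Then $C=4M$ suffices. The models have opposite optimal actions, and a wrong action costs $\gamma|y-y'|/2$. As in Step 4 of Lemma~\ref{lem:red}, their averaged data laws are within total variation $N^2/n\le1/3$. So on some instance, with probability at least $1/3$, the returned policy takes the wrong action at least half the time.
\end{proof}

\section{The Radius in the Concentrability Assumption}\label{app:radius}

We show that coverage of the KL ball of radius $\beta$ does not imply the bound of \cite[Theorem 5]{zhang}. Take $\beta=1$, $L=256$ and $\gamma=2^{-1/L}$, so that $H\ge256$, and put $q=e^{-H/2}$. There are two actions, and absorbing states $\top,\bot$ with rewards $1,0$.

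Each stage $k=0,\dots,n$ is a deterministic path of $L$ states with reward $0$, and the process starts at the beginning of stage $0$. The last state of stage $k<n$ leads to stage $k+1$ with probability $q$, and otherwise to $\top$. At the last state of stage $n$, one unknown action leads to $\top$ and the other to $\bot$.

Within KL radius $1$, the probability $q'$ of advancing satisfies $q'H/2-\log2\le1$, so $q'\le1/64$. Let $\mu$ be proportional to $64^{-k}$ on pairs in stage $k$ and to $1$ on absorbing pairs. The total weight lies in $[2L,3L]$, so the printed assumption holds with $C=3L$. Put $N=64^n$, and let $\cF$ contain all functions with values in a grid on $[\ell,1]$ of mesh about $1/N$. Then $\log|\cF|=O(\log^2N)$, and the printed bound is $O(N^{-1/2}\log N)$ for large $K$.

The last state of stage $n$ is sampled with probability at most $1/L$. So in one of the two instances, RFZI chooses wrongly there with probability at least $1/3$. This lowers the value at the start of stage $n$ from $H/2$ to $0$. The values at the starts of the stages lie in $[0,H/2]$ and satisfy
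\[
v_k=-\tfrac12\log\big(qe^{-v_{k+1}}+(1-q)e^{-H}\big).
\]
This map has derivative at least $1/4$ on $[0,H/2]$. The gap is therefore at least $4^{-n}=N^{-1/3}$, which exceeds the printed bound for large $n$.

\end{document}
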